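# Unbounded finite element solutions on bisection meshes: fractional diffusion and optimal control in dimension $n\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for fractional semilinear optimal control have been derived under the hypothesis that the discrete states are uniformly bounded. We show that this hypothesis can fail on conforming meshes generated by bisection from a single initial mesh. Let $n\ge3$, $s\in(0,1]$, $k\ge1$, and $q>2n/(n-\max\{1,2s\})$. Consider a solution of the Dirichlet problem for $(-\Delta)^s$ on a Lipschitz polytope which, in some ball, is of class $C^{k+1}$ and is not a polynomial of degree at most $k$. We construct an initial mesh, which contains a flat element, and nested bisection refinements with vanishing mesh size, on which the Galerkin approximations of degree $k$ diverge in $L^q$. The range of $q$ is optimal for $s\ge\frac12$, and in particular for the Laplacian. As a consequence, there are strongly convex, box-constrained control problems whose discrete optimal values tend to $-\infty$ on such meshes.

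**Key words.** integral fractional Laplacian, finite elements, Ritz projection, newest vertex bisection, maximum norm, optimal control.

**AMS subject classifications.** 35R11, 49M25, 65N12, 65N30, 65N50.

## 1. Introduction

This paper examines a hypothesis on which the finite element analysis of fractional semilinear optimal control rests. Let $\Omega\subset\mathbb R^n$ be a bounded, connected Lipschitz polytope, and let $\alpha>0$ and $\mathfrak a<\mathfrak b$. The control problem is to minimize

$$J(u,z)=\int_\Omega L(x,u)\,dx+\frac\alpha2\|z\|^2_{L^2(\Omega)} \tag{1.1}$$

under the constraints

$$(-\Delta)^su+a(\cdot,u)=z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\mathbb R^n\setminus\Omega,\qquad \mathfrak a\le z\le\mathfrak b, \tag{1.2}$$

where $(-\Delta)^s$ is the integral fractional Laplacian. The customary conditions on $a$ and $L$ give bounds only for $u$ in bounded intervals. For this reason the convergence theorems and error estimates of Otárola [17, §§6–7], which extend those of [16], assume that the discrete states satisfy

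$$\sup_{\mathscr T\in\mathbb T}\|u_{\mathscr T}\|_{L^\infty(\Omega)}<\infty. \tag{1.3}$$

Here $\mathbb T$ is a shape regular collection of refinements of an initial mesh. The continuous states are bounded, so one may expect (1.3) to hold, at least for the standard refinement rule of adaptive codes, newest vertex bisection. We prove that for $n\ge3$ it can fail, even when $a\equiv0$ and $z\equiv1$.

For $a\equiv0$, (1.3) is a question about the Ritz projection. For the Laplacian, maximum-norm estimates are known on quasi-uniform meshes [7, 18, 19], on meshes whose grading is mild relative to their shape regularity [6], and under angle conditions [8]. For the fractional Laplacian, Li and Wu [12] recently proved stability up to logarithms for $s\le\frac12$ on quasi-uniform meshes. Local energy estimates need only shape regularity [3], and graded bisection meshes give quasi-optimal energy errors [4]. For the $L^2$-projection, the structure of bisection meshes yields stability results [2, 9], whereas maximum-norm stability fails on general triangulations [14]. The classical examples of finite element divergence [1, 11, 15] use meshes that degenerate under refinement, which bisection meshes never do. We know of no earlier example of divergence of the Ritz projection on bisection meshes.

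Set

$$q_*:=\frac{2n}{n-\max\{1,2s\}}. \tag{1.4}$$

Our results, all for $n\ge3$, are the following.

1. *Divergence on bisection meshes.* Let $s\in(0,1]$, $k\ge1$, and $q>q_*$. Let $u\in\tilde H^s(\Omega)$ be of class $C^{k+1}$, and not a polynomial of degree at most $k$, in some ball. Theorem 5.2 gives an initial mesh and nested bisection refinements, with mesh size tending to zero, on which the Ritz projections of degree $k$ diverge in $L^q$. The meshes can be required in advance to have arbitrarily mild grading. For $s\ge\frac12$, $q_*$ is the Sobolev exponent, so the result is optimal.

2. *Second order operators.* For the Laplacian this gives, for each $p>2$, divergence in $W^{1,p}$. If a constant anisotropic diffusion matrix is allowed, divergence occurs on refinements of every colored initial mesh, including the Kuhn triangulation of the cube (Corollary 5.4).

3. *Optimal control.* Hypothesis (1.3) cannot be removed from the convergence theorem of [17]. Theorem 6.1 exhibits strongly convex problems, with $a\equiv0$ and $L$ concave for large $|u|$, whose discrete optimal values tend to $-\infty$ on the meshes above.

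The initial mesh in item 1 is part of the construction and depends on $u$, $q$, $k$, and the prescribed grading. We make no claim about the isotropic operator on refinements of a given well-shaped mesh, or about the meshes selected by a particular error estimator. The case $n=2$ remains open, as does the range $2n/(n-2s)<q\le q_*$ when $s<\frac12$.

The proof builds levers into the mesh. On flat elements, a discrete function of moderate energy is nearly a polynomial on each horizontal slice. This is the locking effect behind the example of Babuška and Aziz [1]; see also [11, 15]. We leave the mesh relatively coarse in a region formed by a plate, a long thin arm, and a small tip, and refine it strongly elsewhere. The plate reads the Taylor polynomial of the solution, and the arm forces the extrapolated value on the tip. The arm costs almost no energy, as with the thin stiff connectors used in homogenization [5]. The tip then drives a smaller lever. One fixed degree of flatness suffices for arbitrarily many repetitions.

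## 2. Notation and preliminaries

Throughout, $n\ge3$, $s\in(0,1]$, $k\ge1$, and $\kappa:=n/2-s$. We write $x=(x',x_n)$, and denote balls in $\mathbb R^n$ and $\mathbb R^{n-1}$ by $B_r(x)$ and $B'_r(x')$, omitting the center if it is the origin. The Euclidean norm of the tensor of derivatives of order $i$ is $|D^i\phi|$. Unless stated otherwise, constants depend only on $n$, $s$, and $k$.

### 2.1. Function spaces

Let $\mathcal A(v,w)=\int_{\mathbb R^n}|\xi|^{2s}\hat v\,\overline{\hat w}\,d\xi$ and $\|v\|_s=\mathcal A(v,v)^{1/2}$. Let $X$ be the completion of $C_c^\infty(\mathbb R^n)$ in this norm, and let $\tilde H^s(\Omega)$ be the closure of $C_c^\infty(\Omega)$ in $X$. The Sobolev inequality gives $X\hookrightarrow L^{2n/(n-2s)}(\mathbb R^n)$. By the Fourier transform,

$$\|v(y+r\,\cdot)\|_s=r^{-\kappa}\|v\|_s,\qquad \|v(\cdot+te_n)-v\|_{L^2(\mathbb R^n)}\le2|t|^s\|v\|_s. \tag{2.1}$$

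We also use the standard inequalities

$$\|v^\pm\|_s\le\|v\|_s,\qquad \|\max\{v,w\}\|_s\le\|v\|_s+\|w\|_s,\qquad \|gv\|_{H^s}\le C\|g\|_{W^{1,\infty}}\|v\|_{H^s}, \tag{2.2}$$

and $\|v\otimes w\|_{H^s}\le\|v\|_{H^s}\|w\|_{H^s}$ for functions of separate variables.

### 2.2. The fractional Laplace operator

A function $v\in X$ is *$s$-harmonic* in an open set $U$ if $\mathcal A(v,\phi)=0$ for all $\phi\in C_c^\infty(U)$.

**Lemma 2.1** (interior estimates). *If $v\in X$ is $s$-harmonic in $B_r(x)$, then it is smooth there, and $|D^iv(x)|\le C_i\,r^{-\kappa-i}\|v\|_s$ for all $i\ge0$.*

*Proof.* By (2.1), assume that the ball is $B_1$. Let $E=c|x|^{-2\kappa}$ be the fundamental solution. Let $\zeta$ be smooth, zero in $B_{1/2}$, and one outside $B_{3/4}$. For $\phi\in C_c^\infty(B_{1/4})$,
$$\int v\phi=\mathcal A(v,E*\phi)=\mathcal A\big(v,\zeta\,(E*\phi)\big).$$
Hence $v(y)=\mathcal A(v,\zeta E(\cdot-y))$ in $B_{1/4}$. The map $y\mapsto\zeta E(\cdot-y)$ is smooth there with values in $X$. ∎

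The next result is due to Ghosh, Salo, and Uhlmann [10, Theorem 1.2].

**Proposition 2.2** (unique continuation). *Let $s<1$ and $v\in H^t(\mathbb R^n)$ for some $t\in\mathbb R$. If $v$ and $(-\Delta)^sv$ both vanish in a nonempty open set, then $v=0$.*

### 2.3. Thin sets

For $0<\tau\le\frac1{10}$, define

$$\mathfrak c(\tau)=\begin{cases}\tau^{1/2-s},& s<\frac12,\\ |\log\tau|^{-1/2},& s=\frac12,\\ 1,& s>\frac12.\end{cases}$$

Fix $\sigma\in C_c^\infty(-1,1)$ with $\sigma\ge0$ and $\int\sigma=1$, and put $\sigma_\tau=\tau^{-1}\sigma(\cdot/\tau)$. Fix also $\rho_0\in C_c^\infty(B_1')$ such that $\int\rho_0\,p=p(0)$ for all $p\in\mathbb P_k(\mathbb R^{n-1})$.

**Lemma 2.3** (thin sets). *Let $0<\tau\le\frac1{10}$.*

(i) *There are Lipschitz functions $\psi_\tau:\mathbb R\to[0,1]$ and $\Psi_\tau:\mathbb R^2\to[0,1]$, supported in the closed unit balls and equal to one on $[-2\tau,2\tau]$ and $[-2\tau,2\tau]^2$, respectively, such that*
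$$\|\psi_\tau\|_{H^s(\mathbb R)}\le C\mathfrak c(\tau),\qquad \|\Psi_\tau\|_{H^1(\mathbb R^2)}\le C|\log\tau|^{-1/2}.$$

(ii) *If $\rho\in C_c^\infty(\mathbb R^{n-1})$, then $\|\rho\otimes\sigma_\tau\|_{X'}\le C_\rho/\mathfrak c(\tau)$. If $s>\frac12$, then $\rho\otimes\sigma_\tau$ converges in $X'$ as $\tau\to0$.*

*Proof.* (i) Take $\Psi_\tau(t)=\min\{1,\log^+(1/|t|)/\log(1/(3\tau))\}$. For $\psi_\tau$, take a fixed cutoff dilated by $\tau$ if $s<\frac12$, the trace of $\Psi_\tau$ on an axis if $s=\frac12$, and a fixed cutoff if $s>\frac12$.

(ii) We have
$$\|\rho\otimes\sigma_\tau\|^2_{X'}=\int|\xi|^{-2s}|\hat\rho(\xi')|^2|\hat\sigma(\tau\xi_n)|^2d\xi\le C_\rho\Big(1+\int_1^\infty t^{-2s}|\hat\sigma(\tau t)|^2dt\Big)\le C_\rho\,\mathfrak c(\tau)^{-2}.$$
For $s>\frac12$, dominated convergence gives the last assertion. ∎

### 2.4. Bisection and finite element spaces

A conforming triangulation $\mathscr T_0$ is *colored* if its vertices carry labels $0,\dots,n$ and each element has all labels. Every barycentric subdivision is colored: label each vertex by the dimension of the face whose barycenter it is.

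We order the vertices of each element by label and use the bisection rule of Maubach and Traxler [13, 21], the $n$-dimensional form of newest vertex bisection. The rule assigns a refinement edge to each simplex $K$, cuts $K$ at the midpoint $m(K)$ of that edge, and commutes with affine maps. The *generation* of a descendant is the number of bisections that produce it. A *bisection mesh* is a conforming triangulation of $\Omega$ by descendants of elements of $\mathscr T_0$. We need the following facts [13, 20, 21].

- **(M.1)** The set $\mathscr U_g$ of all descendants of generation $g$ is a conforming triangulation.
- **(M.2)** For each initial simplex $T$ there is a finite set $\mathcal K(T)$ of simplices such that every descendant of $T$ of generation $jn$ is a translate of $2^{-j}K$ with $K\in\mathcal K(T)$.

In particular, the bisection meshes of $\mathscr T_0$ form a shape regular family, and the descendants of $T$ of generation $g$ have diameter at most $C_T2^{-g/n}$.

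Let $N\ge1$. We call a bisection mesh *$N$-mild* if, in every chain $K_0,\dots,K_N$ of elements with $K_{i-1}\cap K_i\ne\emptyset$, any two generations differ by at most one. The larger $N$ is, the slower the grading.

Let $\mathbb V(\mathscr T)$ be the space of continuous piecewise polynomials of degree at most $k$ that vanish outside $\Omega$. The Ritz projection $\mathcal R_{\mathscr T}$ is the $\mathcal A$-orthogonal projection onto $\mathbb V(\mathscr T)$. The largest element diameter is $h_{\mathscr T}$.

## 3. Bisection meshes with frozen elements

### 3.1. Construction

Fix $N\ge1$, and let $\mathcal M_g=\{m(K):K\in\mathscr U_g\}$. For $m\in\mathcal M_g$, let $\omega_m$ be the union of the $K\in\mathscr U_g$ with $m(K)=m$. Since $\mathscr U_{g+1}$ is conforming, these are all the elements of $\mathscr U_g$ that contain $m$. Let $\omega_m^N$ be $\omega_m$ enlarged by $N$ layers of touching elements of $\mathscr U_g$.

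We call $\mathcal D\subset\bigcup_g\mathcal M_g$ *closed* if

$$m\in\mathcal D\cap\mathcal M_g,\quad m'\in\mathcal M_{g+1},\quad \omega_{m'}\cap\omega_m^N\neq\emptyset\quad\Longrightarrow\quad m'\in\mathcal D. \tag{3.1}$$

Unions of closed sets are closed. A descendant $K$ is *frozen* if $m(K)\in\mathcal D$.

Given a closed set $\mathcal D$, put $\mathscr T_0(\mathcal D)=\mathscr T_0$. Obtain $\mathscr T_{g+1}(\mathcal D)$ from $\mathscr T_g(\mathcal D)$ by bisecting its elements of generation $g$ that are not frozen. Let $V(\mathcal D)$ be the closure in $\tilde H^s(\Omega)$ of the Lipschitz functions that vanish outside $\Omega$ and belong to $\mathbb P_k$ on every frozen simplex. Then $V(\emptyset)=\tilde H^s(\Omega)$, and $V(\mathcal D)$ decreases as $\mathcal D$ grows. For $u\in\tilde H^s(\Omega)$, let $u_{\mathcal D}$ be the $\mathcal A$-orthogonal projection of $u$ onto $V(\mathcal D)$.

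**Lemma 3.1** (meshes with frozen elements). *Each $\mathscr T_g(\mathcal D)$ is an $N$-mild bisection mesh, and $\mathcal R_{\mathscr T_g(\mathcal D)}u\to u_{\mathcal D}$ in $\tilde H^s(\Omega)$ as $g\to\infty$.*

*Proof.* By (3.1), the children of a frozen simplex are frozen. So if $m\in\mathcal M_g\setminus\mathcal D$, no element of $\omega_m$ has a frozen ancestor, and all these elements belong to $\mathscr T_g(\mathcal D)$. Each step therefore bisects complete edge patches, which preserves conformity. Note also that every element of $\mathscr T_g(\mathcal D)$ is frozen or has generation $g$, and that every frozen simplex lies in one element of $\mathscr T_g(\mathcal D)$.

In a chain $K_0,\dots,K_N$, let $K$ have the lowest generation $i$. If $i=g$, all generations agree. If $i<g$, then $K$ is frozen, and the ancestors in $\mathscr U_i$ of the members of the chain lie in $\omega^N_{m(K)}$. Their children are frozen by (3.1), so no member has generation above $i+1$.

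The spaces $\mathbb V(\mathscr T_g(\mathcal D))$ are nested subspaces of $V(\mathcal D)$, so it remains to show that their union is dense. Let $\phi$ be one of the Lipschitz functions that define $V(\mathcal D)$. Its Lagrange interpolant on $\mathscr T_g(\mathcal D)$ equals $\phi$ on the frozen elements, and the other elements have diameter $O(2^{-g/n})$. The interpolants thus converge uniformly, and their gradients are bounded by shape regularity. Hence they converge weakly in $\tilde H^s(\Omega)$. For a subspace, weak and strong closures coincide. ∎

### 3.2. Locking on flat elements

We call a colored simplex $\hat T$ *transversal* if no $(n-1)$-dimensional face of any of its descendants is parallel to $e_n$. For $0<\epsilon\le1$, let $\Lambda_\epsilon x=(x',\epsilon x_n)$.

**Lemma 3.2** (locking). *Let $\hat T$ be transversal and $H_0>0$. Let $R=P\times(-\tau,\tau)$, where $P\subset\mathbb R^{n-1}$ is bounded, open, and connected. Let $\rho\in L^\infty(P)$ be orthogonal to $\mathbb P_k(\mathbb R^{n-1})$.*

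*Suppose that $R$ is covered by a conforming family of simplices that meet $R$, with union $R^+$. Suppose that, for some $H\in[H_0/2,H_0]$, each of them is a translate of $H\Lambda_\epsilon K$ with $K\in\mathcal K(\hat T)$. If $\phi\in L^1_{\rm loc}$ is continuous and piecewise in $\mathbb P_k$ on $R^+$, then*

$$\int_{-\tau}^{\tau}\Big|\int_P\phi\,\rho\,dx'\Big|\,dx_n\le C\,\|\phi(\cdot+te_n)-\phi\|_{L^1(R^+)},\qquad t=c\,\epsilon H. \tag{3.2}$$

*Here $c\in(0,1)$ depends only on $\hat T$, and $C$ depends only on $\hat T,k,H_0,P,\rho$. In particular, both are independent of $\epsilon$.*

*Proof.* The substitution $x=H\Lambda_\epsilon\hat x$ multiplies both sides by the same Jacobian. We may thus assume that $H=\epsilon=1$, provided that the constants do not depend on $\tau$.

Let $p_K$ be the polynomial that equals $\phi$ on $K$, and put $b_K=\|\partial_np_K\|_{L^1(K)}$. Choose $c$ so that $K\cap(K-ce_n)$ has interior points for all $K\in\mathcal K(\hat T)$. Then

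$$b_K\le C\,\|p_K(\cdot+ce_n)-p_K\|_{L^1(K\cap(K-ce_n))}, \tag{3.3}$$

because the two sides are seminorms on $\mathbb P_k$ with the same kernel.

Cut $(-\tau,\tau)$ at the integers, and let $I$ be one of the resulting intervals. The family $\mathcal K_I$ of simplices that meet $P\times I$ has bounded cardinality. Since $P\times I$ is open and connected, any two members are joined within $\mathcal K_I$ by a chain of simplices with common faces.

If $K,K'\in\mathcal K_I$ share a face, then $p_K-p_{K'}$ vanishes on the hyperplane of that face. There are finitely many normal directions, so this hyperplane is uniformly transversal to $e_n$. Integrating from it in the direction $e_n$, and using equivalence of norms on $\mathbb P_k$, we obtain
$$\|p_K-p_{K'}\|_{L^\infty(P\times I)}\le C(b_K+b_{K'}).$$
Consequently, on $P\times I$ the function $\phi$ differs from a single polynomial by at most $C\sum_{K\in\mathcal K_I}b_K$. This polynomial is orthogonal to $\rho$ on every slice. Therefore
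$$\int_I\Big|\int_P\phi\rho\,dx'\Big|\,dx_n\le C\sum_{K\in\mathcal K_I}b_K .$$
Each simplex belongs to a bounded number of the families $\mathcal K_I$. Summing over $I$ and using (3.3) gives (3.2). ∎

## 4. The amplification step

### 4.1. A lower bound for $s$-harmonic functions

We first show that a large value on the tip of a lever produces a large derivative just beyond it.

**Lemma 4.1** (nondegeneracy). *For every $C_1>0$ there is $c_1\in(0,\frac1{10})$ with the following property. Let $\lambda=1$ if $s\le\frac12$, and let $0<\lambda\le c_1$ if $s>\frac12$. Suppose that $W\in X$ is $s$-harmonic in*
$$B_{1/c_1}\cap\big(\{x_1>2\}\cup\{|x_n|>2\lambda\}\big),$$
*that $\|W\|_s\le C_1$, and that $|\langle\rho_0\otimes\sigma_\lambda,W\rangle|\ge\frac12$. Then $|\partial_1^kW|\ge c_1$ at some point of $B_1(6e_1)$.*

*Proof.* Otherwise there are counterexamples $(W_i,\lambda_i)$ with $c_1=1/i$. A subsequence of $(W_i)$ converges weakly in $X$ to some $W$. The functionals $\rho_0\otimes\sigma_{\lambda_i}$ are constant if $s\le\frac12$, and converge in $X'$ if $s>\frac12$, by Lemma 2.3. Hence $W\ne0$. Moreover, $W$ is $s$-harmonic in $\{x_1>2\}$, and $\partial_1^kW=0$ in $B_1(6e_1)$.

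If $s<1$, Proposition 2.2 applies to $\partial_1^kW\in H^{s-k}(\mathbb R^n)$ and gives $\partial_1^kW=0$ in $\mathbb R^n$. If $s=1$, then $W$ is harmonic in the connected open set $\{x_1>2\}\cup\{x_n\ne0\}$, so $\partial_1^kW=0$ in that set by analyticity.

In both cases $W$ is a polynomial on almost every line parallel to $e_1$. Since $W\in L^{2n/(n-2s)}(\mathbb R^n)$, it vanishes. This is a contradiction. ∎

### 4.2. The lever

Let $\hat T$ be transversal, suppose that $\mathscr T_0$ contains the colored simplex $T_\epsilon=\Lambda_\epsilon\hat T$, and let $u\in\tilde H^s(\Omega)$. For parameters $\ell\ge2$ and $\theta\in(0,1)$, put
$$Q=(-4,2\ell)\times(-4,4)^{n-1}.$$
The error of Taylor extrapolation along an arm of length $r\ell$ is

$$\mu(\phi;y,r)=\phi(y+r\ell e_1)-\sum_{i=0}^k\frac{(r\ell)^i}{i!}\,\partial_1^i\phi(y).$$

A triple $(\mathcal D,y,r)$, with $\mathcal D$ closed and $0<r\le1$, is *admissible* if the following two conditions hold.

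- **(a)** The box $y+r\overline Q$ lies in the interior of $T_\epsilon$ and meets no frozen simplex.
- **(b)** $u_{\mathcal D}\in C^{k+1}(y+r\overline Q)$, the *amplitude* $\mu:=\mu(u_{\mathcal D};y,r)$ is nonzero, and
$$r^{k+1}|D^{k+1}u_{\mathcal D}|\le\theta\,\ell^{-k}|\mu|\quad\text{in }y+rQ. \tag{4.1}$$

**Proposition 4.2** (amplification). *There are $\theta,\beta,c_2,d_0\in(0,1)$, depending only on $n,s,k$, with the following property. Let $0<d\le d_0$, and define $\ell$ by*

$$\ell^k=\theta\,\mathfrak c(d)\,d^{-\kappa}. \tag{4.2}$$

*Then there is $\epsilon_0=\epsilon_0(n,s,k,d,N,\hat T)>0$ such that the following holds for $\epsilon\le\epsilon_0$. For every admissible triple $(\mathcal D,y,r)$ with amplitude $\mu$, there is an admissible triple $(\mathcal D^*,y^*,\beta dr)$ whose amplitude satisfies*

$$|\mu^*|\ge c_2\,\ell^k|\mu|.$$

*Moreover, $\mathcal D^*\setminus\mathcal D$ meets $\mathcal M_g$ only for $g\ge n\log_2(1/r)$.*

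*Proof.* We choose the constants in the order
$$C_1,\ \theta,\ c_1,\ C_2,\ \beta,\ d_0,\qquad\text{and then, for given }d,\qquad \eta,\ H_0,\ \epsilon_0.$$
By (4.2), $\ell\to\infty$ as $d\to0$, so we may assume that $\ell\ge2$ and $d\le\frac1{10}$.

Translations and dilations do not affect $\mathcal A$-orthogonality. We therefore work in the coordinates in which $y+rQ$ becomes $Q$, and we divide $u$ by $\mu$. Let $\pi$ be the Taylor polynomial of degree $k$ of $u_{\mathcal D}$ at the origin, and let $v=u_{\mathcal D}-\pi$. Then $v(\ell e_1)=1$ and $|D^{k+1}v|\le\theta\ell^{-k}$ in $Q$. Taylor's formula gives

$$|v|+|\nabla v|\le C\theta\ell^{-k}\ \text{ in }B_4,\qquad |\nabla v|\le C\theta\ \text{ in }Q,\qquad |v-1|\le C\theta d\ \text{ in }B_{4d}(\ell e_1). \tag{4.3}$$

*Step 1: The frozen region.* Let $0<\eta\le d$. Put $\tau=d$ if $s\le\frac12$, and $\tau=\eta$ if $s>\frac12$. In both cases $\mathfrak c(\tau)=\mathfrak c(d)$. Define

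$$P=B'_1\ \cup\ \{x':\operatorname{dist}(x',[0,\ell e_1])<\eta\}\ \cup\ B'_d(\ell e_1),\qquad R=P\times(-\tau,\tau).$$

The three parts are the plate, the arm, and the tip. Let $R_\eta$ be the open $\eta$-neighborhood of $R$. Its closure lies in $Q\cap\{x_1\le\ell+2d,\ |x_n|\le2\tau\}$.

Given $H_0\in(0,1]$, choose the integer $j$ for which $H=2^{-j}/r\in(H_0/2,H_0]$. Then $j\ge\log_2(1/r)$. In the present coordinates, the elements of $\mathscr U_{jn}$ that meet $Q$ are translates of $H\Lambda_\epsilon K$ with $K\in\mathcal K(\hat T)$.

Let $\mathcal E$ be the smallest closed set that freezes all elements of $\mathscr U_{jn}$ meeting $R$, and put $\mathcal D^*=\mathcal D\cup\mathcal E$. Since $\Lambda_\epsilon$ does not increase distances, simplices of generation $jn+i$ that meet $Q$ have diameter at most $C_{\hat T}H2^{-i/n}$. Follow (3.1) through the generations and sum this geometric series. For $H_0$ small, every simplex frozen by $\mathcal E$ then lies within distance $C(\hat T,N)H_0$ of $R$. We fix $H_0$, independently of $\epsilon$, so that all these simplices lie in $R_\eta$.

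Put $w=u_{\mathcal D}-u_{\mathcal D^*}$. Since $V(\mathcal D^*)\subset V(\mathcal D)$, the function $w$ is orthogonal to $V(\mathcal D^*)$, and

$$\|w\|_s=\operatorname{dist}\big(u_{\mathcal D},V(\mathcal D^*)\big). \tag{4.4}$$

Functions in $C_c^\infty(Q\setminus\overline{R_\eta})$ vanish on all frozen simplices and so belong to $V(\mathcal D^*)$. Hence $w$ is $s$-harmonic in $Q\setminus\overline{R_\eta}$.

*Step 2: The energy of $w$.* We claim that, for $\eta$ small,

$$\|w\|_s\le C_1d^\kappa, \tag{4.5}$$

where $C_1$ depends only on $n,s,k$.

Take smooth cutoffs with values in $[0,1]$ as follows: $\zeta_1\in C_c^\infty(B_3')$ equals one on $B_2'$; $\zeta_2\in C_c^\infty(B_4)$ equals one on $B_3$; and $\zeta_3\in C_c^\infty(Q)$ equals one on $[-1,\ell+1]\times[-1,1]^{n-1}$. With the functions of Lemma 2.3, put

$$\chi_1=\zeta_1(x')\psi_d(x_n),\qquad \chi_2=\zeta_2\Big(\frac{x-\ell e_1}{d}\Big),\qquad \chi_3=\begin{cases}\zeta_3(x)\,\psi_\eta(x_2),& s\le\frac12,\\ \zeta_3(x)\,\Psi_\eta(x_2,x_n),& s>\frac12.\end{cases}$$

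The definition of $\chi_3$ uses $n\ge3$, since $x_2$ must be a horizontal variable. The Lipschitz function $\chi=\max\{\chi_1,\chi_2,\chi_3\}$ equals one on $R_\eta$ and is supported in $Q$.

We have $u_{\mathcal D}-\chi v\in V(\mathcal D^*)$. Indeed, let $\phi_i\to u_{\mathcal D}$, where the $\phi_i$ are Lipschitz functions as in the definition of $V(\mathcal D)$. Then $\phi_i-\chi(\phi_i-\pi)$ equals $\phi_i$ on the simplices frozen by $\mathcal D$, and equals $\pi$ on those frozen by $\mathcal E$. By (2.2), these functions converge to $u_{\mathcal D}-\chi v$.

Since $\chi v^\pm=\max_i(\chi_iv)^\pm$, we obtain from (4.4) and (2.2) that
$$\|w\|_s\le\|\chi v\|_s\le2\sum_{i=1}^3\|\chi_iv\|_s .$$
By (4.3), Lemma 2.3, and (4.2),
$$\|\chi_1v\|_s\le C\theta\ell^{-k}\mathfrak c(d)=Cd^\kappa.$$
By (4.3) and scaling, $\|\chi_2v\|_s\le Cd^\kappa$. Finally, for fixed $d$, Lemma 2.3 shows that $\|\chi_3v\|_s\to0$ as $\eta\to0$, uniformly over all $v$ satisfying (4.3). We choose $\eta$ so that this term is at most $d^\kappa$, which proves (4.5).

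Let $c_1$ be the constant of Lemma 4.1 for this $C_1$. We also require that $d_0\le c_1$ and $\eta\le c_1d$.

*Step 3: The value of $w$ on the tip.* Define

$$\rho_{\rm p}=\sum_{i=0}^k\frac{(-\ell)^i}{i!}\,\partial_1^i\rho_0,\qquad \rho_{\rm t}(x')=d^{1-n}\rho_0\Big(\frac{x'-\ell e_1}{d}\Big).$$

These functions are supported in the plate and in the tip, respectively. Integrating either one against $p\in\mathbb P_k(\mathbb R^{n-1})$ gives $p(\ell e_1)$. Thus $\rho_{\rm t}-\rho_{\rm p}$ is orthogonal to $\mathbb P_k(\mathbb R^{n-1})$.

The function $v-w=u_{\mathcal D^*}-\pi$ is continuous and piecewise polynomial on the elements of $\mathscr U_{jn}$ that meet $R$. This is because they are frozen, and the finite dimensional condition passes to the closure that defines $V(\mathcal D^*)$. Lemma 3.2, together with (4.3), (2.1), and (4.5), gives

$$\big|\big\langle(\rho_{\rm t}-\rho_{\rm p})\otimes\sigma_\tau,\ v-w\big\rangle\big|\le C(d,\eta,H_0,\hat T)\,\epsilon^s\le\tfrac14$$

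for $\epsilon\le\epsilon_0$. This fixes $\epsilon_0$.

On the other hand, (4.3) yields
$$|\langle\rho_{\rm t}\otimes\sigma_\tau,v\rangle-1|\le C\theta,\qquad |\langle\rho_{\rm p}\otimes\sigma_\tau,v\rangle|\le C\theta.$$
Lemma 2.3(ii), (4.5), and (4.2) yield
$$|\langle\rho_{\rm p}\otimes\sigma_\tau,w\rangle|\le C\ell^k\,\mathfrak c(d)^{-1}C_1d^\kappa=CC_1\theta .$$
Fix $\theta$, depending only on $n,s,k$, so that these three bounds add up to at most $\frac14$. Then

$$\langle\rho_{\rm t}\otimes\sigma_\tau,w\rangle\ge\tfrac12. \tag{4.6}$$

*Step 4: The new triple.* By (2.1), (4.5), (4.6), and Step 1, the function $W(x)=w(\ell e_1+dx)$ satisfies the hypotheses of Lemma 4.1 with $\lambda=\tau/d$. Hence there is $y^*\in B_d((\ell+6d)e_1)$ with

$$|\partial_1^kw(y^*)|\ge c_1d^{-k}. \tag{4.7}$$

Let $0<\beta\le\frac14$ and $Q^*=y^*+\beta d\,\overline Q$. The $d$-neighborhood of $Q^*$ lies in $Q\cap\{x_1>\ell+2d\}$. Thus the new triple satisfies (a), and $u_{\mathcal D^*}\in C^{k+1}(Q^*)$. By Lemma 2.1 and (4.5),

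$$|D^iw|\le C_2d^{-i}\quad\text{in }Q^*,\qquad 0\le i\le k+1, \tag{4.8}$$

where $C_2\ge1$ depends only on $n,s,k$. We set
$$\beta=\frac{\theta c_1}{4C_2\,k!},\qquad c_2=\frac{c_1\beta^k}{2\,k!}.$$

The functional $\mu$ vanishes on $\mathbb P_k$, so $\mu^*=\mu(v;y^*,\beta d)-\mu(w;y^*,\beta d)$. The first term is a Taylor remainder, and its modulus is at most $(\beta d\ell)^{k+1}\theta\ell^{-k}\le\ell d^2$. For the second term we use (4.7) and (4.8). This gives

$$|\mu^*|\ge\frac{c_1(\beta\ell)^k}{k!}-CC_2\,\ell^{k-1}-\ell d^2\ge c_2\ell^k,$$

provided that $d_0$ is small. Finally, in $Q^*$,

$$(\beta d)^{k+1}|D^{k+1}u_{\mathcal D^*}|\le\beta^{k+1}(1+C_2)\le2C_2\beta^{k+1}=\theta c_2\le\theta\ell^{-k}|\mu^*|.$$

This is (4.1) for the new triple. Returning to the original coordinates completes the proof. ∎

## 5. Divergence of finite element approximations

The constant $\epsilon_0$ in Proposition 4.2 does not depend on the triple. We can therefore apply the proposition arbitrarily often inside one element of the initial mesh.

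**Theorem 5.1** (blow-up in a flat element). *Let $n\ge3$, $s\in(0,1]$, $k,N\ge1$, $q\in(q_*,\infty)$, and $\gamma>0$, and let $\hat T$ be transversal. There is $\epsilon_0>0$, depending only on these data, with the following property.*

*Let $\epsilon\le\epsilon_0$, and let $\mathscr T_0$ be a colored triangulation of a Lipschitz polytope $\Omega$ that contains $T_\epsilon=\Lambda_\epsilon\hat T$. Let $u\in\tilde H^s(\Omega)$ be of class $C^{k+1}$ near an interior point $y_0$ of $T_\epsilon$, with*

$$|\partial_1^{k+1}u(y_0)|>\gamma\,|D^{k+1}u(y_0)|. \tag{5.1}$$

*Then, for all $g_0\in\mathbb N$ and $M>0$, there is an $N$-mild bisection mesh $\mathscr T$ that refines $\mathscr U_{g_0}$ and satisfies $\|\mathcal R_{\mathscr T}u\|_{L^q(T_\epsilon)}>M$.*

*Proof.* By (4.2),
$$c_2\ell^k(\beta d)^{n/q}=c_2\theta\beta^{n/q}\,\mathfrak c(d)\,d^{\,n/q-\kappa}.$$
We have $\mathfrak c(d)d^{-\kappa}=d^{-n/q_*}$, with an extra factor $|\log d|^{-1/2}$ if $s=\frac12$. Since $q>q_*$, we can fix $d\le d_0$ such that

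$$c_2\ell^k(\beta d)^{n/q}\ge2,\qquad \theta\gamma\ell\ge(k+1)!. \tag{5.2}$$

Let $\epsilon_0$ be given by Proposition 4.2.

As $r\to0$,
$$\mu(u;y_0,r)=\frac{(r\ell)^{k+1}}{(k+1)!}\big(\partial_1^{k+1}u(y_0)+o(1)\big).$$
By (5.1) and (5.2), the triple $(\emptyset,y_0,r_0)$ is admissible for all small $r_0$. Choose $r_0$ so that also $n\log_2(1/r_0)\ge g_0$. Proposition 4.2 then yields admissible triples $(\mathcal D_i,y_i,r_i)$, $i\ge0$, with
$$r_i=(\beta d)^ir_0,\qquad |\mu_i|\ge(c_2\ell^k)^i|\mu_0|.$$
No $\mathcal D_i$ freezes a simplex of generation below $g_0$.

The function $\phi=u_{\mathcal D_i}(y_i+r_i\,\cdot)/\mu_i$ satisfies $\mu(\phi;0,1)=1$ and $|D^{k+1}\phi|\le1$ in $Q$. The first relation bounds $\|\phi\|_{C^k(\overline Q)}$ from below. Apply the interpolation inequality
$$\|\phi\|_{C^k(\overline Q)}\le\delta\|D^{k+1}\phi\|_{L^\infty(Q)}+C_\delta\|\phi\|_{L^q(Q)}$$
with $\delta$ small. It gives $\|\phi\|_{L^q(Q)}\ge c>0$, with $c$ independent of $i$. Hence, by (5.2),

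$$\|u_{\mathcal D_i}\|_{L^q(T_\epsilon)}\ge c\,|\mu_i|\,r_i^{n/q}\ge c\,2^i|\mu_0|\,r_0^{n/q}.$$

Fix $i$ so that the right-hand side exceeds $M$. By Lemma 3.1 and Fatou's lemma, $\mathscr T=\mathscr T_g(\mathcal D_i)$ has the required properties for large $g$. ∎

We now state the main result.

**Theorem 5.2** (divergence on bisection meshes). *Let $n\ge3$, $s\in(0,1]$, $k,N\ge1$, and $q\in(q_*,\infty]$. Let $\Omega$ be a bounded Lipschitz polytope. Suppose that $u\in\tilde H^s(\Omega)$ is of class $C^{k+1}$ in a ball $B\subset\Omega$ and that $u|_B\notin\mathbb P_k$. Then there are a colored triangulation $\mathscr T_0$ of $\Omega$ and nested $N$-mild bisection meshes $\mathscr T^1,\mathscr T^2,\dots$ of $\mathscr T_0$ such that*

$$h_{\mathscr T^i}\to0,\qquad \|\mathcal R_{\mathscr T^i}u\|_{L^q(B)}\to\infty.$$

*Proof.* It suffices to treat $q<\infty$. Some directional derivative of order $k+1$ of $u$ is nonzero at some point of $B$. After a rigid motion, (5.1) holds with a fixed $\gamma>0$ at every point of a ball $B_\delta\subset B$.

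Cut a triangulation of $\Omega$ by the hyperplane $\{x_n=0\}$, triangulate the resulting complex, and subdivide. This gives a conforming triangulation with an element $K\subset B_\delta\cap\{x_n\ge0\}$ that has a face $F=\operatorname{conv}(a_1,\dots,a_n)$ in the hyperplane. Choose $p=\sum\lambda_ia_i$, where the $\lambda_i$ are positive, sum to one, and are linearly independent over $\mathbb Q$. Let $S=\operatorname{conv}(F,p+e_n)$, and let $\hat T$ be an element of the barycentric subdivision of $S$, with its coloring.

The simplex $\hat T$ is transversal. Indeed, the vertices of its descendants have rational barycentric coordinates in $S$. Each face therefore lies in the zero set of a nonconstant affine function $f$ that takes rational values $b_i$ at $a_i$ and $b$ at $p+e_n$. These values are not all equal, so
$$\partial_nf=b-f(p)=\sum_i\lambda_i(b-b_i)\ne0 .$$

Take $\epsilon\le\epsilon_0$ so small that $p+\epsilon e_n$ is interior to $K$. Split $K$ into the $n+1$ simplices that join this point to its faces. One of them is $\Lambda_\epsilon S$. Let $\mathscr T_0$ be the barycentric subdivision of the resulting triangulation. It is colored and contains $\Lambda_\epsilon\hat T$.

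Now apply Theorem 5.1 repeatedly. To obtain $\mathscr T^i$, take $M=i$, and take $g_0\ge i$ larger than every generation that occurs in the preceding mesh. ∎

**Corollary 5.3** (constant data). *Let $n\ge3$, $s\in(0,1]$, $k=1$, and $q>q_*$, and let $\Omega$ be connected. Then the conclusion of Theorem 5.2 holds, for some ball $B$, for the solution $u\in\tilde H^s(\Omega)$ of $(-\Delta)^su=1$ in $\Omega$. In particular, (1.3) fails on these meshes.*

*Proof.* The solution is nonzero and smooth in $\Omega$, so it suffices to show that it is not affine. If $\Omega\subset B_r(x_0)$, comparison with the explicit solution in that ball gives
$$0\le u\le C\,(r^2-|x-x_0|^2)^s\quad\text{in }\Omega.$$
Each vertex of the convex hull of $\Omega$ lies on the boundary of such a ball. Thus $u$ tends to zero at all these vertices. An affine function with this property is zero. ∎

The flatness can be moved from the mesh to the operator.

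**Corollary 5.4** (arbitrary colored initial meshes). *Let $n\ge3$, $k,N\ge1$, and $q>2n/(n-2)$, and let $\mathscr T_0$ be any colored triangulation of $\Omega$. There are a constant symmetric positive definite matrix $A$, a function $u\in C_c^\infty(\Omega)$, and nested $N$-mild bisection meshes of $\mathscr T_0$ with $h_{\mathscr T}\to0$, on which the Galerkin approximations of $u$ for the operator $-\operatorname{div}(A\nabla\,\cdot)$ diverge in $L^q(\Omega)$.*

*Proof.* Assume $q<\infty$ and pick $\hat T\in\mathscr T_0$. Its descendants have countably many faces, so we can rotate the coordinates to make it transversal. Let $u\in C_c^\infty(\Omega)$ equal $x_1^{k+1}$ near an interior point of $\hat T$. Apply Theorem 5.1 repeatedly, as above, with $s=1$ and $\gamma=\frac12$, to $\Lambda_\epsilon\Omega$, $\Lambda_\epsilon\mathscr T_0$, and $u\circ\Lambda_\epsilon^{-1}$. This is legitimate because $\epsilon_0$ does not depend on the domain. Mapping back turns the Laplacian into the operator with $A=\operatorname{diag}(1,\dots,1,\epsilon^{-2})$. ∎

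**Remark 5.1** (optimality). If $q\le2n/(n-2s)$, then
$$\|u-\mathcal R_{\mathscr T}u\|_{L^q(\Omega)}\le C(\Omega)\|u-\mathcal R_{\mathscr T}u\|_s\to0$$
along every sequence of bisection meshes with $h_{\mathscr T}\to0$. The range of $q$ in Theorem 5.2 is therefore optimal for $s\ge\frac12$.

**Remark 5.2** (gradients). Let $s=1$ and $p>2$. Then $W_0^{1,p}(\Omega)\hookrightarrow L^q(\Omega)$ for some $q>q_*$. Theorem 5.2 thus provides bisection meshes on which the Ritz projections diverge in $W^{1,p}(\Omega)$.

**Remark 5.3** (mild grading). The number $N$ is chosen first, and the shape regularity constant of $\mathscr T_0$ depends on it. There is thus no conflict with positive results such as [6], in which the grading is small for a given shape regularity constant.

## 6. Finite element approximation of the fractional control problem

We return to (1.1)–(1.2) with $a\equiv0$ and $k=1$. Let $\mathcal Sz$ be the state associated with $z$, and let $\mathbb Z_{ad}=\{z\in L^2(\Omega):\mathfrak a\le z\le\mathfrak b\}$. Put
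$$j(z)=J(\mathcal Sz,z),\qquad j_{\mathscr T}(z)=J(\mathcal R_{\mathscr T}\mathcal Sz,z).$$
The semidiscrete scheme of [17] minimizes $j_{\mathscr T}$ over $\mathbb Z_{ad}$. The fully discrete scheme minimizes it over the piecewise constant functions in $\mathbb Z_{ad}$. We write $\bar z_{\mathscr T}$ for a global solution of either scheme, and $\bar u_{\mathscr T}$ for its discrete state.

By the maximum principle, $|\mathcal Sz|\le M:=\max\{|\mathfrak a|,|\mathfrak b|\}\,\|\mathcal S1\|_{L^\infty(\Omega)}$ on $\mathbb Z_{ad}$. Given $u_d\in L^\infty(\Omega)$ and $q\in(2,\infty)$, we take

$$L(x,u)=\tfrac12\big(u-u_d(x)\big)^2-\delta|u|^q,\qquad 0<\delta\le\frac{M^{2-q}}{q(q-1)}. \tag{6.1}$$

These data satisfy the standing assumptions (A.1)–(A.3) and (B.1)–(B.2) of [17]. The function $L(x,\cdot)$ is convex on $[-M,M]$, so
$$j''(z)v^2\ge\alpha\|v\|^2_{L^2(\Omega)}\qquad\text{for all }z\in\mathbb Z_{ad}\text{ and }v\in L^2(\Omega).$$
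The continuous problem is thus strongly convex. It has a unique solution $\bar z$, which satisfies the second order sufficient condition.

**Theorem 6.1** (convergence and divergence). *Let $n\ge3$, $s\in(0,1]$, and $a\equiv0$, and let $L$ be given by (6.1). The following hold for both schemes.*

(i) *If $q\le2n/(n-2s)$, then $j_{\mathscr T}(\bar z_{\mathscr T})\to j(\bar z)$ and $\bar z_{\mathscr T}\to\bar z$ in $L^2(\Omega)$ along every sequence of bisection meshes of a fixed initial mesh with $h_{\mathscr T}\to0$.*

(ii) *If $q>q_*$, there are an initial mesh and nested bisection meshes with $h_{\mathscr T}\to0$ along which*
$$j_{\mathscr T}(\bar z_{\mathscr T})\to-\infty,\qquad \|\bar u_{\mathscr T}\|_{L^q(\Omega)}\to\infty .$$

*For $s\ge\frac12$, these two cases cover all $q>2$.*

*Proof.* (i) The set $\mathcal S(\mathbb Z_{ad})$ is compact in $\tilde H^s(\Omega)$, so $\mathcal R_{\mathscr T}$ converges to the identity uniformly on it. By the Sobolev inequality, $j_{\mathscr T}\to j$ uniformly on $\mathbb Z_{ad}$. The elementwise averages $\Pi_{\mathscr T}\bar z$ are admissible in both schemes and converge to $\bar z$ in $L^2(\Omega)$. Hence
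$$j(\bar z)\le j(\bar z_{\mathscr T})=j_{\mathscr T}(\bar z_{\mathscr T})+o(1)\le j_{\mathscr T}(\Pi_{\mathscr T}\bar z)+o(1)=j(\bar z)+o(1).$$
This proves convergence of the values. Strong convexity gives convergence of the controls.

(ii) Choose a nonzero constant $z_0\in[\mathfrak a,\mathfrak b]$. It is admissible in both schemes. On the meshes of Corollary 5.3, the discrete states are bounded in $L^2(\Omega)$, and therefore
$$j_{\mathscr T}(\bar z_{\mathscr T})\le j_{\mathscr T}(z_0)\le C-\delta|z_0|^q\,\|\mathcal R_{\mathscr T}\mathcal S1\|^q_{L^q(\Omega)}\to-\infty,$$
where $C$ depends on the data but not on $\mathscr T$. The second assertion follows from $\delta\|\bar u_{\mathscr T}\|^q_{L^q(\Omega)}\ge-j_{\mathscr T}(\bar z_{\mathscr T})$. ∎

**Remark 6.1** (the role of the boundedness hypothesis). Theorem 7.1 of [17] asserts that the discrete optimal values converge. For $s<1$, the example in Theorem 6.1(ii) satisfies all its hypotheses except (1.3), and its conclusion fails. Thus, for $n\ge3$, hypothesis (1.3) does not follow from the other assumptions of that theorem and cannot be omitted, even for bisection meshes.
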